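# Two Cluster Hierarchies Make Robot Navigation Hard: Complexity and Topology of 2-Means Portals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical navigation steers robots through *strata*, the sets of configurations that support a given cluster hierarchy. For divisive 2-means clustering, where every split obeys the nearest-centroid rule, Arslan, Guralnik and Koditschek showed that each stratum is homotopy equivalent to a product of spheres. They also showed that the overlap, or *portal*, of two strata can be located in quadratic time when the hierarchies differ by one nearest neighbor interchange. We prove that this tractability does not extend to arbitrary pairs of hierarchies. Our results hold in every fixed dimension $d\ge2$, for points or equal balls in unbounded, obstacle-free space. Deciding whether two strata meet is NP-hard. Deciding whether the robots can move between two configurations while preserving both hierarchies is PSPACE-complete. Finally, every finite simplicial complex is a homotopy retract of some portal. All three results follow from one construction, in which two hierarchies simulate a system of nonconvex inequalities to any prescribed accuracy.

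**Index Terms:** multirobot motion planning, hierarchical clustering, configuration space, computational complexity, universality.

## I. Introduction

A group of robots can be described coarsely by the way it splits into subgroups. Arslan, Guralnik and Koditschek [1] turned this description into a motion planner. A binary tree $\tau$ on $n$ robots determines a stratum $\mathfrak S(\tau)$ of configurations, and the planner passes from one stratum to the next through their portal.

For divisive 2-means clustering, the planner rests on two facts. First, every stratum has the homotopy type of $(\mathbb S^{d-1})^{n-1}$ and can be navigated by a vector field computable in time $O(n^2)$ [1, Thms. 2, 4]. Second, if two trees differ by a nearest neighbor interchange (NNI), then their portal is nonempty and one of its points can be computed in time $O(n^2)$ [1, Thm. 6].

The framework of [1] is more general than this implementation. It is posed on the full *adjacency graph*, which joins any two trees whose strata meet, and its Problem 3 asks for a portal map on every edge. The authors restrict themselves to NNI edges because the full graph seems difficult to compute. One might hope to remove this restriction, since a portal is the intersection of just two well-understood sets.

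We show that some restriction is necessary, already in the plane. Table I summarizes the results.

**Table I. Limits of hierarchical navigation for fixed $d\ge2$**

| Task | Known from [1] | Two arbitrary hierarchies | Theorem |
|---|---|---|---|
| Find a portal configuration | $O(n^2)$ for NNI pairs | NP-hard | 1 |
| Move while preserving the hierarchy | always possible for one tree | PSPACE-complete | 2 |
| Describe the topology | product of spheres for one tree | any finite complex is a homotopy retract | 3 |

There are two obstacles to a reduction. Each robot occurs only once in each tree, so a variable cannot simply be reused. Moreover, all constraints are scale invariant, so parts of a gadget may collapse or stretch. We overcome both with a gluing device that forces prescribed sets of robots to nearly coincide. If such a set were large, the two trees would produce $d+1$ almost orthogonal vectors in $\mathbb R^d$. This use of the dimension is essential: for $d\ge n-1$, a large regular simplex supports every hierarchy.

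Section II discusses earlier work, and Section III gives definitions and four elementary lemmas. Section IV states the results and derives them from a simulation theorem. Section V constructs the two hierarchies, and Section VI concludes. The remaining proofs are in the appendices.

## II. Related Literature

### A. Hierarchical Navigation

Hierarchy-preserving control was introduced in [3], and portals in [2]. Both were extended to balls in [1], which credits the homotopy type of the strata to Baryshnikov and Guralnik. Navigation in the NNI graph is studied in [4]. Shortest paths in that graph are NP-hard to compute [5], although its edges are trivial to recognize. For the adjacency graph we show that recognizing a single edge is NP-hard. We know of no earlier hardness or universality result for intersections of these strata.

### B. Hardness and Universality

The classical hardness results for coordinated motion [6], [7] rely on robots blocking one another in a confined workspace. Ours hold for points in free space, so the difficulty comes from the hierarchies alone. It is also distinct from the hardness of optimal planar $k$-means [8], since our clusters are given and the points are sought.

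The closest analogues are simultaneous geometric embedding of two graphs, which is NP-hard [9], and the universality theorems for point configurations [10] and linkages [11]. We borrow the general plan of encoding arithmetic in geometry from this literature. Combining linear constraints with one curved constraint is also an established idea [12], [13].

We use two complexity results. The *solution graph* of a Boolean formula is the subgraph of the cube induced by its satisfying assignments.

- Deciding whether two solutions of a 3-CNF formula are connected in its solution graph is PSPACE-complete [14].
- Deciding whether two rational points are connected in a semialgebraic set defined over the rationals is in PSPACE [15].

## III. Strata, Portals and Chains

### A. Supported Hierarchies

Fix $d\ge2$ and a rational radius $r\ge0$. A *configuration* $\mathbf x$ places robots at points $x_i\in\mathbb R^d$ with pairwise distances greater than $2r$. Write $\mathrm c(A)$ for the centroid of a set $A$ of robots.

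A split $(A,B)$ is *stable* if $\mathrm c(A)\ne\mathrm c(B)$ and every robot of $A\cup B$ is at least as close to its own centroid as to the other. It is *strict* if every robot is strictly closer. A configuration *supports* a rooted binary tree $\tau$ if the two children of every interior node form a stable split. These configurations form the stratum $\mathfrak S(\tau)$, exactly as in [1, Sec. V-A].

The set $\mathrm{Portal}(\sigma,\tau)$ is the intersection of the interiors of $\mathfrak S(\sigma)$ and $\mathfrak S(\tau)$. It contains every configuration in which all splits of both trees are strict.

**Lemma 1.** *Let $(A,\{j\})$ be stable and put $s=x_j-\mathrm c(A)$.*

*(a) For $i\in A$ we have $\|x_i-\mathrm c(A)\|\le\|x_i-x_j\|$, and hence $\|s\|\le2\|x_i-x_j\|$.*

*(b) If $v$ is the difference of two points in the convex hull of $A$, then $|\langle v,s\rangle|\le |A|\,\|s\|^2/2$.*

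In particular, a configuration supporting the three-leaf tree $((1,2),3)$ satisfies
$$\|x_1-x_2\|\le2\min\{\|x_1-x_3\|,\|x_2-x_3\|\}.\tag{1}$$
Both splits of this tree are strict when $x_1\ne x_2$ and (1) is strict. For $(x_1,x_2,x_3)=(-F,F,G)$, inequality (1) reads
$$2|\langle F,G\rangle|\le\|G\|^2.\tag{2}$$

**Lemma 2.** *Given distinct rational points on a line with positive integer weights, one can compute in polynomial time a hierarchy on them whose splits are strict for the weighted centroids.*

*Suppose that the points lie in $[-1,1]$, have common denominator $D$ and have total weight $W$. Then these splits stay strict when each point is replaced by robots in $\mathbb R^d$ within distance $1/\mathrm{poly}(D,W)$ of it, in numbers proportional to the weights.*

### B. Chains

To *attach* a robot $j$ to a cluster $A$ is to form the cluster with children $A$ and $\{j\}$. A *chain* is a nonempty cluster, its *base*, to which further robots are attached one at a time. Number its robots in order, starting with the base, and let $c_t$ be the centroid of the first $t$. The *step* of an attached robot is $s_t=x_t-c_{t-1}$. Then $c_t-c_{t-1}=s_t/t$, so for attached robots $t<t'$,
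$$\|x_{t'}-x_t\|=\Big\|s_{t'}-\big(1-\tfrac1t\big)s_t+\sum_{t<i<t'}\tfrac{s_i}{i}\Big\|\le\sum_{t\le i\le t'}\|s_i\|.\tag{3}$$

**Lemma 3.** *Let $A$ have centroid $y$, let $e$ be a unit vector and $\lambda>0$, and suppose $|\langle x_i-y,e\rangle|\le\lambda/5$ for all $i\in A$. Attaching robots at $y+\lambda e$ and then at $y-\lambda e$ creates two strict splits and returns the centroid to $y$.*

**Lemma 4.** *There is a constant $C_d$ with the following property. In a supported chain of at most $N$ robots, and for $\Lambda\ge2$, any set of more than $C_d\log N\log\Lambda$ steps contains two whose lengths have ratio greater than $\Lambda$.*

The four lemmas are proved in Appendix A.

## IV. Lower Bound Framework

### A. Problems and Main Results

**Problem 1 (Adjacency).** Given $\sigma$ and $\tau$, decide whether $\mathfrak S(\sigma)\cap\mathfrak S(\tau)\neq\emptyset$.

**Problem 2 (Navigation preserving two hierarchies).** Given $\sigma,\tau$ and rational $\mathbf x,\mathbf y\in\mathrm{Portal}(\sigma,\tau)$, decide whether a path in $\mathfrak S(\sigma)\cap\mathfrak S(\tau)$ joins $\mathbf x$ to $\mathbf y$.

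The following theorems hold for every fixed $d\ge2$ and rational $r\ge0$.

**Theorem 1.** *It is NP-hard to distinguish pairs with $\mathrm{Portal}(\sigma,\tau)\ne\emptyset$ from pairs with $\mathfrak S(\sigma)\cap\mathfrak S(\tau)=\emptyset$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time algorithm that, given any pair with nonempty portal and a rational $\mathbf x\in\mathfrak S(\sigma)$, outputs a rational portal configuration.*

**Theorem 2.** *Problem 2 is PSPACE-complete. It remains PSPACE-hard if paths must stay in the portal.*

**Theorem 3.** *For every finite simplicial complex $X$ there are hierarchies $\sigma,\tau$ and continuous maps $X\to\mathrm{Portal}(\sigma,\tau)\to X$ whose composition is homotopic to the identity.*

Thus every finitely generated abelian group is a direct summand of a homology group of a planar portal. Likewise, every finitely presented group is a retract of the fundamental group of a component of one.

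### B. Simulation of Inequalities

We use the strictly convex function
$$g(\xi)=\sqrt{\big(4\xi+49+\tfrac{21}{8}\big)^2+\tfrac{567}{64}}\,.$$
On $[0,1]$ it satisfies $51.6<g<55.8$.

**Definition 1.** A *system* $\Phi$ in unknowns $(\xi,z)\in\mathbb R^m\times\mathbb R^m$, $m\ge1$, consists of the inequalities $g(\xi_i)-z_i>0$ and finitely many affine inequalities $\ell(\xi,z)>0$ with integer coefficients. The latter include the *box* constraints $0<\xi_i<1$ and $50<z_i<56$. Let $\Phi(t)$ be the set on which all the functions $g(\xi_i)-z_i$ and $\ell$ are at least $t$.

**Theorem 4.** *Let $\Phi$ be a system and $K\ge10$ an integer. Let $S$ bound $K$, the number of inequalities and the absolute values of the coefficients. In time $\mathrm{poly}(S)$ one can compute hierarchies $\sigma,\tau$ that admit continuous maps*
$$\pi:\mathfrak S(\sigma)\cap\mathfrak S(\tau)\to\Phi(-1/K),\qquad \iota:\Phi(1/K)\to\mathrm{Portal}(\sigma,\tau)$$
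*with $\|\pi(\iota(y))-y\|_\infty\le1/K$. For rational $y$, the configuration $\iota(y)$ is rational and computable in time polynomial in $S$ and the length of $y$.*

Theorem 4 is proved in Section V and Appendices B–D.

### C. Proofs of the Main Results

**Lemma 5.** *From a 3-CNF formula one can compute in polynomial time a system $\Phi$ and an integer $K\ge10$, with $S$ polynomially bounded, such that:*

*(a) for $(\xi,z)\in\Phi(-1/K)$, the points of $\{0,1\}^m$ nearest to $\xi$ form a vertex or an edge of the solution graph;*

*(b) the solution graph maps continuously into $\Phi(1/K)$, and each vertex $\zeta$ goes to a rational point, computable in polynomial time, with $\|\xi-\zeta\|_\infty\le1/100$.*

*Proof.* We may assume that no clause repeats a variable. The function $g''$ is a constant multiple of $g^{-3}$, and $(55.8/51.6)^3<1.3$. So there is a rational $\kappa>0$ with $\kappa\le g''\le1.3\kappa$ on $[0,1]$. Let $\lambda_0$ be the chord of $g$ over $[0,1]$ and put $\varphi=\frac8\kappa(\lambda_0-g)$. Then
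$$4\xi(1-\xi)\le\varphi(\xi)\le5.2\,\xi(1-\xi)\qquad(0\le\xi\le1).$$
Choose a rational affine $\lambda$, with denominator $O(m)$, such that $\frac8\kappa|\lambda-\lambda_0|\le\frac1{100m}$ on $[0,1]$.

Give each literal the value $\xi_i$ or $1-\xi_i$. Require the values in each clause to sum to more than $0.9$, and require
$$\tfrac8\kappa\textstyle\sum_i(\lambda(\xi_i)-z_i)<1.5.$$
Clear denominators, and let $K$ be a large constant multiple of $m$.

(a) Let $\xi'$ be the point of $[0,1]^m$ nearest to $\xi$. Then $\sum_i\varphi(\xi_i')<1.6$, while $\varphi(\xi'_i)\ge2\min\{\xi'_i,1-\xi'_i\}$. Hence every vertex of the cube nearest to $\xi$ is at $\ell_1$-distance less than $0.85$ from it. All clause sums exceed $0.85$, so such a vertex satisfies every clause. The same bound shows that at most one coordinate of $\xi$ equals $1/2$.

(b) Put $\omega=1/(100m)$. For $\zeta$ on a vertex or edge of the solution graph, set $\xi_i=\omega+(1-2\omega)\zeta_i$. Every clause sum is at least $1-\omega$, and $\sum_i\varphi(\xi_i)\le1.3+5.2m\omega<1.36$. At vertices choose rational $z_i$ with $g(\xi_i)-z_i\in[1/K,2/K]$, and interpolate these differences along edges. ∎

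*Proof of Theorem 1.* Apply Theorem 4 to the system of Lemma 5. If the formula is satisfiable, $\iota$ provides a portal configuration. Otherwise $\Phi(-1/K)$ is empty, so the strata are disjoint.

A rational point of $\mathfrak S(\sigma)$ is easy to compute. On a line, place the children of each node of height $k$ with their centroids $5^k$ apart, and then rescale. Running a polynomial-time portal map on this point, with a clock, and checking its output would decide satisfiability. ∎

*Proof of Theorem 2.* The intersection of the strata is defined by $O(n^2)$ quadratic inequalities, so membership in PSPACE follows from [15].

Given two satisfying assignments, let $\mathbf x,\mathbf y$ be their images under Lemma 5(b) followed by $\iota$. A path in the solution graph gives a path in the portal. Conversely, take a path in $\mathfrak S(\sigma)\cap\mathfrak S(\tau)$ from $\mathbf x$ to $\mathbf y$, and apply $\pi$. By Lemma 5(a), the nearest vertices at each time lie in one component of the solution graph. This component is locally constant in time. At the two ends, the nearest vertices are the given assignments. Hardness now follows from [14]. ∎

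*Proof of Theorem 3.* Embed $X$ as a polyhedron in $(0,1)^m$, and take an open neighborhood $V$ that retracts onto it. The function $\bar g(\xi)=\sum_i g(\xi_i)$ is strictly convex. At any point of $[-1,2]^m\setminus V$, raise the tangent plane of $\bar g$ slightly and perturb it to be rational. The resulting affine function exceeds $\bar g$ at that point and is less than $\bar g$ on $X$. By compactness, finitely many such functions $\lambda_j$ satisfy $\max_j\lambda_j>\bar g$ on all of $[-1,2]^m\setminus V$.

Let $\Phi$ have the additional inequalities $\sum_i z_i>\lambda_j(\xi)$. For large $K$, every point of $\Phi(-1/K)$ has $\xi\in V$, and setting $z_i=g(\xi_i)-1/K$ lifts $X$ into $\Phi(1/K)$. Compose this lift with $\iota$. Return to $X$ by $\pi$, projection to $\xi$ and the retraction. Before the retraction, the composite moves each coordinate by at most $1/K$. For large $K$, the straight-line homotopy to the identity therefore stays in $V$. ∎

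## V. Construction of the Two Hierarchies

We first specify a set of *sites*, each represented by many robots, its *copies*. The copies of a site form a cluster of $\sigma$. The tree $\tau$ distributes them among disjoint clusters, called *cells*, each of which imposes one constraint. Further robots force the copies of each site to nearly coincide.

The parameters $M,1/\gamma,1/\eta,L,N$ are integers bounded by $\mathrm{poly}(S)$, chosen in that order. The first, $M$, is a large constant multiple of $K$. All constants may depend on $d$. We call $e_1,\dots,e_{d-1}$ *horizontal*, and the last coordinate the *height*.

### A. Sites and Gadgets

Introduce vector unknowns $E_1,\dots,E_{d-1}$ and $\Xi_i,Z_i$ for $i\le m$. For $(\xi,z)\in\Phi(1/K)$, their *intended values* are $E_j=e_j$, $\Xi_i=\xi_ie_1$ and $Z_i=z_ie_1$.

A *gadget* is a list of linear forms in the unknowns. The *triple gadget* $T(F,G)$ is the list $(-F,F,G)$. We use the following ones.

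- **(T1)** $T(M(E_j+E_1),\,E_j-E_1)$ for $2\le j\le d-1$.
- **(T2)** $T(Mw,\,E_j)$ for $2\le j\le d-1$ and every unknown $w\ne E_j$.
- **(T3)** $T(\hat\ell/D-E_1/2,\,E_1)$ for every affine inequality $\ell>0$. Here $\hat\ell$ is obtained by substituting $\Xi_i,Z_i,E_1$ for $\xi_i,z_i,1$, and $D=\mathrm{poly}(S)$ is an integer with $|\ell|<D/2$ on the box.

At the intended values, every triple gadget has $F\ne0$ and satisfies (2) strictly. For each $i\le m$ there is also a *curve gadget*
$$(-3E_1,\ 3E_1,\ 7E_1,\ 14E_1+\Xi_i,\ 14E_1+\Xi_i+Z_i/2).$$

Give all unknowns and gadgets distinct numbers $\beta\in(0,1/4)$ with a common denominator $\mathrm{poly}(S)$. The sites and their *intended positions* are:

- $O$ at $0$, and $U^\pm$ at $\pm e_1$;
- $P_w^\pm$ at $\pm(\beta_we_1+\gamma w)$, for each unknown $w$;
- $Y$ at $\beta e_1+\gamma F$, for each form $F=\sum_wF_ww$ of a gadget numbered $\beta$.

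The *address* of a site is its intended position at $\gamma=0$. Sites with the same address form a *group*. Thus a group is either a single site or the sites of one gadget.

The intended positions satisfy the relations
$$U^++U^-=0,\qquad P_w^++P_w^-=0,\qquad P_{E_1}^++(\beta_{E_1}+\gamma)U^-=0,\tag{4}$$
$$Y-\textstyle\sum_wF_wP_w^+-\big(\beta-\sum_wF_w\beta_w\big)U^+=0,\tag{5}$$
$$U^++U^-+\textstyle\sum_w(P_w^++P_w^-)=0.\tag{6}$$
Rewrite each relation with positive integer coefficients, by clearing denominators and replacing $-P_w^+$ and $-U^+$ with $P_w^-$ and $U^-$.

### B. Constraint Cells

Every use of a site below takes a fresh copy.

1) *Balance cells.* Each relation gives a cell $((B,o),o')$. Here $o,o'$ are copies of $O$, and $B$ contains as many copies of each site as its coefficient. The copies of each site form a cluster within $B$. These clusters are joined by applying Lemma 2 to their addresses, weighted by the coefficients.

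2) *Triple cells.* Each triple gadget gives a cell $((a_1,a_2),a_3)$ on copies of its three sites.

3) *The keel.* Each curve gadget gives the tree
$$\big((((a_1,a_2),p),a_3),\,(a_4,a_5)\big)\tag{7}$$
on copies of its five sites and one new robot $p$, its *sinker*. These $m$ trees are joined into a single cell, the *keel*, by applying Lemma 2 to their addresses with equal weights.

Let $\theta$ be the hierarchy on the groups given by Lemma 2, each group being weighted by its number of sites.

Choose $\gamma$ so small that all these applications of Lemma 2 tolerate moving each site from its address to its intended position, and each sinker by $5\gamma$. Require also that all sites except $U^\pm$ lie within $1/2$ of the origin. This choice is not circular. Only the last relation in (4) has coefficients depending on $\gamma$, and it involves two sites, whose split is strict for all weights.

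### C. Windows and Ties

A *window* is a sequence of robots of two kinds, *pins* and *anchors*, in the pattern
$$\text{pin, pin, anchor, pin, anchor, pin, }\dots\text{, anchor, pin}.$$
To *tie* a robot $f$ to robots $b,b'$ is to create the cell $((f,b),b')$. By (1), this forces $\|x_f-x_b\|\le2\|x_b-x_{b'}\|$.

Windows have ranks and are defined recursively.

- A window of rank 1 has $L$ anchors. It comes with one further robot, its *cap*, which is tied to its first and second anchors, in that order.
- A window of rank $k\ge2$ has $L$ *child* windows of rank $k-1$, and twice as many anchors as its children have pins. Each pin of a child is tied to its own two anchors $b,b'$ of the parent, with $b$ the earlier one.

Every site receives $L$ windows of rank $d-1$, together with all their descendants. This amounts to $O(L^d)$ robots. Each pin of rank $d-1$ is tied to a fresh copy $b$ of $O$ and a fresh copy $b'$ of $U^+$. For the pins of the site $U^+$ itself, the roles of $O$ and $U^+$ are exchanged.

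The *chain of a site* has all copies of the site as its base. The windows are attached robot by robot, in order of decreasing rank, and each cap directly follows its window. For the first site of a curve gadget, the sinker is attached last. Add spare copies so that every chain has exactly $N\ge10$ robots. Each spare copy and each unused anchor is a cell by itself.

The accuracy $\eta\le1/4$ is fixed in Appendix C. Put
$$\mu=\eta/(dN),\qquad\Lambda=18N^2/\mu^2,$$
and choose $L\ge3$ with $L>C_d\log N\log\Lambda$. Since $N\le\mathrm{poly}(S)L^d$, a large constant multiple of $S$ suffices.

### D. Assembly

List the cells as $Q_0,\dots,Q_q$, with $Q_0$ the keel. The cells containing caps come last, and those of any one site appear in the order of its chain. Give each cell two new robots $k_j,k_j'$, its *counterweights*, and put $\hat Q_j=((Q_j,k_j),k'_j)$. Add one final robot, the *buoy*.

For a parameter $\varepsilon>0$, put $h_j=10^j\varepsilon$ and assign heights as follows.

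- The copies and counterweights in $\hat Q_0$ have height $0$.
- For $j\ge1$, the robots of $\hat Q_j$ have distinct heights in $[h_j,1.1h_j]$, with three exceptions. In a balance cell, $o$ has height $1.3h_j$ and $o'$ has height $1.7h_j$. A cap has height $3h_j$.

We take these heights to be fixed rational multiples of $\varepsilon$, of polynomial length. The copies of any site then have distinct heights. Wherever a tree on copies of one site is needed, in the base of its chain or in a balance cell, we apply Lemma 2 to these heights. The result does not depend on $\varepsilon$. Table II completes the construction.

**Table II. The two hierarchies, from the leaves upward**

| | $\sigma$ | $\tau$ |
|---|---|---|
| 1 | Form the chain of each site. | Form $\hat Q_0,\dots,\hat Q_q$. |
| 2 | Join the chains of each gadget one at a time, in the listed order. | Join $\hat Q_1,\dots,\hat Q_q$ one at a time into the *stack*. |
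| 3 | Join the groups according to $\theta$. | Attach the buoy to the stack. |
| 4 | Attach $k_0,k_0',\dots,k_q,k'_q$ and then the buoy. | Join the result to $\hat Q_0$. |

Every robot occurs once in each tree, and both trees are computed in time $\mathrm{poly}(S)$. The central property is the following.

**Proposition 1 (Gluing).** *Let $\mathbf x$ support $\sigma$ and $\tau$, and let $\Delta$ be the diameter of the set of all copies of $O$ and $U^+$. Then the copies of each site have diameter at most $\eta\Delta$, and their centroid lies within $15\Delta$ of every copy of $O$.*

*Proof of Theorem 4.* Appendix B proves Proposition 1. Appendix C uses it to show that every configuration supporting both trees encodes an approximate solution, which defines $\pi$. Appendix D constructs $\iota$ by placing the cells in thin horizontal layers, and checks every split in Table II. ∎

## VI. Conclusion

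The tractability established in [1] for one hierarchy, and for NNI-adjacent pairs, fails for general pairs in every fixed dimension $d\ge2$. Unless $\mathrm P=\mathrm{NP}$, a polynomial-time portal map must therefore be restricted to a special class of edges. Our results do not affect the NNI-based planner itself.

The configurations we construct have exponentially large ratios between distances, so the complexity of the problem with bounded ratios remains open. Problem 1 is expressible in the existential theory of the reals, but we do not know whether it lies in NP. We also do not know whether Theorem 3 can be strengthened to a homotopy equivalence after allowing for sphere factors.

## Appendix A. Proofs of the Elementary Lemmas

*Proof of Lemma 1.* Part (a) is the definition of stability together with the triangle inequality. For (b), stability says that $\langle x_i-\mathrm c(A),s\rangle\le\|s\|^2/2$ for $i\in A$. These numbers sum to zero, so each is at least $-(|A|-1)\|s\|^2/2$. They thus lie in an interval of length $|A|\,\|s\|^2/2$. ∎

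*Proof of Lemma 2.* Among all splits into a left and a right part, choose one minimizing the weighted sum of squared distances to the centroids. Suppose it is not strict. Then one of the two points next to the gap is at least as close to the other centroid, and it is not alone in its part. Transferring it does not increase the cost with the old centroids, and recomputing the centroids strictly decreases it. This is a contradiction. Now recurse on both parts.

Under the additional hypotheses, each difference of squared distances is a positive rational with denominator at most $D^2W^4$. Displacing all robots by at most $t\le1$ changes it by $O(t)$. ∎

*Proof of Lemma 3.* Measure coordinates from $y$ along $e$. The first bisector is at $\lambda/2>\lambda/5$. The centroid then moves to $\lambda/t$, where $t=|A|+1\ge2$. The second bisector is at $(\lambda/t-\lambda)/2\le-\lambda/4<-\lambda/5$. ∎

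*Proof of Lemma 4.* Let $t<t'$ be attached robots and put $\psi(y)=\langle y-c_{t'-1},s_{t'}\rangle$. The numbers $\psi(x_i)$ with $i<t'$ sum to zero and are at most $\|s_{t'}\|^2/2$. Hence
$$\psi(c_{t-1})=-\frac1{t-1}\sum_{t\le i<t'}\psi(x_i)\ge-\frac{t'-t}{t-1}\cdot\frac{\|s_{t'}\|^2}2,$$
and so
$$\langle s_t,s_{t'}\rangle=\psi(x_t)-\psi(c_{t-1})\le\frac{t'-1}{t-1}\cdot\frac{\|s_{t'}\|^2}2.$$

Consider a set of steps whose lengths are within a factor $\Lambda$ of one another. Divide it into $O(\log N\log\Lambda)$ classes, in each of which both $t-1$ and $\|s_t\|$ vary by a factor of at most $5/4$. Within a class, the angle between any two steps has cosine at most $25/32$. By compactness of the sphere, the size of a class is bounded in terms of $d$. ∎

## Appendix B. Proof of Proposition 1

Fix a site and its chain. Call a step of a window *inner* if it does not belong to the first pin.

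**Lemma 6.** *If the pins of a window lie in a ball of radius $\rho$, then its inner steps have length at most $6N\rho$.*

*Proof.* Let $y$ be the center of the ball and $x_i$ the first pin. For any later pin $x_t$, Lemma 1(a) gives $\|x_i-c_{t-1}\|\le2\rho$. So $c_{t-1}$ is within $3\rho$ of $y$, and by convexity so is $c_t$. Each anchor lies between two pins other than the first, so the same two bounds hold for anchors. Therefore $\|s_t\|=t\|c_t-c_{t-1}\|\le6N\rho$. ∎

**Lemma 7.** *Suppose that the pins of $L$ windows of rank $k$ lie in one ball of radius $\rho$. Then these windows, their descendants and the associated caps contain steps $v_1,\dots,v_{k+1}$, occurring in this order, with*
$$\|v_1\|\le\frac{\mu\rho}{3N},\qquad\|v_{i+1}\|\le\mu\|v_i\|.$$

*Proof.* Take the longest inner step of each of the $L$ windows. By Lemmas 4 and 6, one of these, say $v$, has length at most $6N\rho/\Lambda\le\mu\rho/(3N)$. Consider its window.

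Suppose $k\ge2$. By (3), the anchors of the window are within $N\|v\|$ of one another. The ties then place all pins of its $L$ children in a ball of radius $3N\|v\|$. By induction there are $k$ further steps, the first of length at most $\mu\|v\|$. They occur after $v$, because they come from lower ranks. Put $v_1=v$.

Suppose $k=1$. Let $b,b'$ be the first two anchors, and let $v'$ be the longest of the three steps from $b$ to $b'$ inclusive. By (3), $\|x_b-x_{b'}\|\le3\|v'\|$. The cap is therefore within $6\|v'\|$ of $b$. By Lemma 1(a), its step $s$ satisfies $\|s\|\le12\|v'\|$.

The window has $2L-3\ge L$ steps after $b'$, and $\Lambda\ge12/\mu^2$. By Lemma 4, one of them, say $v''$, has length outside the interval $[\mu\|v'\|,\,12\|v'\|/\mu]$. If it is shorter, take $(v_1,v_2)=(v',v'')$. If it is longer, take $(v_1,v_2)=(v'',s)$. In both cases $\|v_1\|\le\|v\|$. ∎

The ties place all pins of rank $d-1$ within $3\Delta$ of any given copy of $O$. Lemma 7 thus gives steps $v_1,\dots,v_d$ with $\|v_1\|\le\mu\Delta/N$.

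Let $v_0$ be the difference of two copies of the site, and suppose $\|v_0\|\ge dN\|v_1\|$. For $0\le i<j\le d$, the vector $v_i$ is a difference of two points in the convex hull of the robots preceding step $v_j$. Also $\|v_j\|\le\|v_i\|/(dN)$. Lemma 1(b) gives
$$|\langle v_i,v_j\rangle|\le\frac N2\|v_j\|^2\le\frac{\|v_i\|\,\|v_j\|}{2d}.$$
All these vectors are nonzero. After normalization, their Gram matrix is strictly diagonally dominant and hence nonsingular. This is impossible for $d+1$ vectors in $\mathbb R^d$. So $\|v_0\|<dN\|v_1\|\le\eta\Delta$.

Finally, let $x_t$ be the first pin of the chain. The next robot is also a pin, so $\|x_t-c_t\|\le6\Delta$ by Lemma 1(a). The centroid of the base is $c_{t-1}=c_t+(c_t-x_t)/(t-1)$. It is within $12\Delta$ of $x_t$, and hence within $15\Delta$ of the given copy of $O$. ∎

## Appendix C. From Configurations to Solutions

Fix one representative copy of each site, and denote its position by the name of the site. Given $\mathbf x\in\mathfrak S(\sigma)\cap\mathfrak S(\tau)$, translate and scale so that $O=0$ and $u:=U^+$ is a unit vector. Define the unknowns and the map $\pi$ by
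$$w=\frac{P_w^+-\beta_wu}{\gamma},\qquad \xi_i=\langle\Xi_i,u\rangle,\qquad z_i=\langle Z_i,u\rangle,\qquad\pi(\mathbf x)=(\xi,z).$$
This map is continuous.

Proposition 1 gives $\Delta\le1+2\eta\Delta$, so $\Delta\le2$. Every copy is therefore within $2\eta$ of its representative, and every representative has norm at most $31$. In particular, all unknowns have norm $\mathrm{poly}(S)$.

Call a quantity *negligible* if it is bounded by $\eta\,\mathrm{poly}(S)$, with a polynomial independent of $\eta$ and $L$. We fix $\eta$ so that every negligible quantity below is at most $1/M$. This is possible because the cells of Section V-B do not depend on $\eta$ or $L$.

*1) Relations.* In a balance cell, Lemma 1(a) gives
$$\|x_o-\mathrm c(B\cup\{o\})\|\le\|x_o-x_{o'}\|\le2\eta.$$
Hence $s=x_o-\mathrm c(B)$ has length at most $4\eta$, and $\mathrm c(B)$ is negligible. So (4)–(6) hold up to negligible errors. It follows that $E_1-u$ is negligible, and so is $(Y-\beta u)/\gamma-F$ for each gadget site $Y$ with form $F$.

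*2) Flatness.* In the cell of relation (6), put $\nu=s/\|s\|$. By Lemma 1(b), $|\langle x_i-\mathrm c(B),\nu\rangle|\le2\eta|B|$ for $i\in B$. Thus $\langle u,\nu\rangle$ and all $\langle w,\nu\rangle$ are negligible.

*3) Affine inequalities.* Every triple cell gives (2) up to a negligible error. From (T3) we obtain $\ell(\xi,z)\ge-1/M$ for every affine inequality. In particular, the $\xi_i$ and $z_i$ are bounded by a constant.

*4) Collinearity.* For $2\le j\le d-1$, (T1) gives
$$2M\,\big|\|E_j\|^2-1\big|\le2\|E_j\|^2+3,$$
so $\|E_j\|^2=1+O(1/M)$. Then (T2) gives $\langle w,E_j\rangle=O(1/M)$ for $w\ne E_j$. The $d$ vectors $u,E_2,\dots,E_{d-1},\nu$ therefore have Gram matrix $I+O(1/M)$. The vectors $\Xi_i-\xi_iu$ and $Z_i-z_iu$ have inner product $O(1/M)$ with each of them, and so have norm $O(1/M)$.

*5) Curved inequalities.* Consider a tree (7), and drop the index $i$. Subtract $\beta u$ from its positions and divide by $\gamma$. The five copies are then within $O(1/M)$ of
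$$-3u,\quad3u,\quad7u,\quad(14+\xi)u,\quad(14+\xi+z/2)u.$$
Write $p$ for the position of the sinker, and put $\chi=49+4\xi$. We use three stability conditions: that of $a_1$ when $p$ is attached, that of $a_2$ when $a_3$ is attached, and that of $a_4$ at the root of (7). Up to errors $O(1/M)$, they read
$$\|p+3u\|\ge3,\qquad\|p-9u\|\le12,\qquad z\le\|p-\chi u\|.\tag{8}$$

With $\alpha=(\chi+3)/12>1$, we have the identity
$$\|p-\chi u\|^2=\alpha\big(\|p-9u\|^2-144\big)-(\alpha-1)\big(\|p+3u\|^2-9\big)+g(\xi)^2.$$
Indeed, the quadratic and linear terms in $p$ agree. The constants agree because at
$$p^*=-\tfrac{21}8u-\tfrac{9\sqrt7}8u^\perp,$$
where $u^\perp$ is a unit vector orthogonal to $u$, both brackets vanish and $\|p^*-\chi u\|=g(\xi)$.

Together with (8), the identity gives $z\le g(\xi)+O(1/M)$. Since $M$ is a large constant multiple of $K$, we conclude that $\pi(\mathbf x)\in\Phi(-1/K)$. ∎

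## Appendix D. From Solutions to Configurations

### A. Placement

Let $(\xi,z)\in\Phi(1/K)$. We first place points, using parameters $\delta,R,\varepsilon>0$, and rescale at the end. Heights are those of Section V-D. The remaining coordinates are as follows.

- *Copies and caps* lie horizontally at the intended position $y$ of their site.
- *Windows* are divided into consecutive pairs of robots. The $i$th pair of rank $k$ in a chain, counted over all its windows of that rank, lies horizontally at $y+\lambda e_k$ and then $y-\lambda e_k$, where $\lambda=\delta\,5^{\,i-N(d-k)}$. Thus $\lambda\le\delta$, anchors take the plus sign, and lower ranks have smaller offsets.
- *Sinkers* lie at $\beta e_1+\gamma p$. Here $p$ is a fixed rational point in the span of $e_1,e_d$, within $1/(2K)$ of $p^*=-\frac{21}8e_1-\frac{9\sqrt7}8e_d$. We require $\|p+3e_1\|>3$ and $\|p-9e_1\|<12$, with margins of order $1/K$. This is possible because the two circles cross transversally at $p^*$.
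- *The counterweight* $k'_j$ lies horizontally at $-5^jRe_1$. The counterweight $k_j$ is placed so that $\hat Q_j$ has horizontal centroid $0$. It is within $2|Q_j|$ of $5^jRe_1$ horizontally.
- *The buoy* lies on the vertical axis. Its height is chosen so that the two centroids of the root split of $\tau$ have average height $\varepsilon$.

### B. Verification

We check the splits in four stages. The *slack* of a stability inequality is the difference of its two squared distances. At each stage, the slacks are at least $2^{-\mathrm{poly}(S)}$ uniformly over $\Phi(1/K)$, and the coordinates are at most $2^{\mathrm{poly}(S)}$. Slacks are quadratic in the coordinates. Hence each new parameter can be chosen as a power of two with polynomially bounded exponent, independently of $(\xi,z)$, while preserving the earlier stages.

*Stage 1: $\delta=\varepsilon=0$.* The choice of $\gamma$ makes the splits of $\theta$ strict, since all chains have $N$ robots. It does the same for the splits between sites inside each $B$, and for those between the trees of the keel.

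Triple gadgets are strict in both hierarchies by (2). A tie of a pin of rank $d-1$ satisfies (1) strictly, so its upper split is strict. Indeed, its site is $U^+$, is $U^-$, or lies within $1/2$ of the origin.

For a curve gadget, use the coordinates of (8). The three inequalities (8) are strict, the last because
$$\|p-\chi e_1\|\ge g(\xi)-\tfrac1{2K}\ge z+\tfrac1{2K}.$$
The other conditions in (7) hold with room to spare:

- The distance from $a_2$ to $p$ exceeds $6$, while $a_2$ is at distance $3$ from the midpoint of $a_1,a_2$.
- Both $a_1$ and $p$ are within $3$ of $p/3$, and farther than $9$ from $a_3$.
- The robots $a_1,a_2,p,a_3$ are within $7$ of their centroid, and farther than $19$ from that of $a_4,a_5$.
- The robot $a_5$ lies beyond $a_4$ on the same ray.

In $\sigma$, attaching the sinker is strict, since the rest of its chain is at one point. It moves the centroid of that chain by at most $0.31$. The other four chains are then joined in turn.

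- For the second chain, the earlier robots are within $3.1$ of their centroid and at least $6$ from the new site.
- For the third, the new site is at $7$ and the centroid is within $0.16$ of $0$. The copies are within $3.2$ of the centroid and at least $4$ from the new site. For the sinker, these distances are below $4.3$ and above $9$.
- For the fourth, the two distances are below $6.1$ and at least $7$.
- For the fifth, they are below $10$ and at least $25$.

*Stage 2: $\delta>0$ small and $\varepsilon=0$.* Before each window pair is attached, the chain has centroid $y$. All earlier offsets along $e_k$ are at most $\lambda/5$. By Lemma 3, both new splits are strict.

A tie to two anchors has
$$x_b=y+\lambda e_k,\qquad x_{b'}=y+\lambda'e_k,\qquad\lambda'\ge5\lambda.$$
The vector $x_f-y$ is orthogonal to $e_k$ and shorter than $\lambda$; for a cap it is zero. So $0<\|x_f-x_b\|<2\lambda$, while the other two distances are at least $4\lambda$. The tie is strict by (1).

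In the ties of pins of rank $d-1$, we now have $x_f\ne x_b$. Their lower splits are therefore strict too.

*Stage 3: $R$ large and $\varepsilon=0$.* Divide all positions by $R$ and let $R\to\infty$. The counterweights tend to $\pm5^je_1$, and all other robots except the buoy tend to $0$. By Lemma 3, the attachments of counterweights are strict in both trees for large $R$.

*Stage 4: $\varepsilon>0$ small.* In every remaining split, the two centroids have equal horizontal coordinates. The bisector is thus horizontal, and only heights matter.

- Trees on copies of one site are strict by Lemma 2.
- In a balance cell $Q_j$, the set $B$ has horizontal centroid $0$ by its relation. The bisector between $B$ and $o$ has height in $[1.15h_j,1.2h_j]$. The next bisector has height in $[1.35h_j,1.5h_j]$. Both separate as required.
- Let a cap belong to $Q_j$. By the order of the cells, all earlier robots of its chain have heights in $[0,1.1h_j]$. The bisector has height between $1.5h_j$ and $2.05h_j$, and the cap has height $3h_j$.
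- For $j\ge1$, the mean height of $\hat Q_j$ lies in $[h_j,1.5h_j]$. The extreme case is a cap cell, with mean at most $(3+4\cdot1.1)h_j/5$. Earlier members of the stack have heights in $(0,0.3h_j]$. The bisector has height in $(0.5h_j,0.9h_j]$, so it separates them from $\hat Q_j$.
- Let $-H<0$ be the mean height of $\hat Q_0$, which is independent of $\varepsilon$, and let the stack have $n'$ robots. As $\varepsilon\to0$, the height of the buoy tends to $(n'+1)H$, while all other positive heights tend to $0$. In either tree, the cluster to which the buoy is attached has horizontal centroid $0$ and mean height at least $-H$. So both attachments of the buoy are strict for small $\varepsilon$.
- The root bisector of $\tau$ has height $\varepsilon$. The robots of $\hat Q_0$ have heights at most $0$, and all others have heights at least $10\varepsilon$.

This accounts for every split of both trees. Any two robots are separated by a strict split, so their distance is at least $2^{-\mathrm{poly}(S)}$. Scaling by a fixed power of two makes all distances exceed $2r$. Let $\iota(\xi,z)$ be the resulting configuration.

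It lies in $\mathrm{Portal}(\sigma,\tau)$, and its coordinates are affine functions of $(\xi,z)$ with rational coefficients computable in time $\mathrm{poly}(S)$. Before scaling, the representatives differ from their intended positions only by their heights. Taking $\varepsilon$ small therefore also gives $\|\pi(\iota(\xi,z))-(\xi,z)\|_\infty\le1/K$. ∎
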